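# Reusing Macro-actions in All but a Few Regions of a Planar or Minor-free Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many macro-actions must be stored to solve a family of related Markov decision processes (MDPs). The known general guarantees require a number that is exponential in the number of exits of a region. We show that this dependence disappears, in all but a few regions, when the transition graph is planar or excludes a fixed minor. Consider such a discounted MDP with $n$ states, values in $[0,1]$ and any decomposition into regions, and let $L$ be of order $\log(n/(\varepsilon(1-\beta)))$. We construct a single set of at most $\exp(L^{11})$ macros per region. After rewards are raised or actions added at any $k$ states, there are $O(kL^6)$ regions whose expansion gives an $\varepsilon$-optimal hybrid MDP. Arbitrary changes are allowed at states designated in advance. We also show that the result fails for two-floor grids, that nearly $k$ expansions are necessary, and that polynomially many macros do not suffice. The bounds concern the numbers of macros and expansions, not on-line running time.

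## 1 Introduction

An agent that faces many tasks in one environment should not have to plan each of them from the beginning. Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier [7], building on [6, 13], proposed an architecture for avoiding this. The state space is divided into regions, and local policies, or *macro-actions*, are stored for each. When the task changes, a few regions are expanded to their base states and the others are crossed with stored macros. The result is a *hybrid MDP*.

The architecture depends on having a small set of good macros. The coverage technique of [7] generates $(1/\delta)^b$ of them for a region with $b$ exits and accuracy $\delta$. Parr [12] gave adaptive constructions that can do much better on examples, but without a polynomial bound on the size of the cache. The same quantity recurs in later work, as the number of exit profiles in the planning bounds of Wen et al. [14] and as the size of a coverage set in transfer with successor features [1]. For a region considered in isolation, exponential growth in $b$ is unavoidable. Storing a solution for every task is no better, since the number of ways to change $k$ states is exponential in $k$.

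A hybrid MDP, however, needs good macros only in the regions that it does not expand. The relevant question is therefore whether one task can defeat a small cache *in many regions at once*. We show that in a planar environment it cannot, provided the task consists of improvements at any states and arbitrary changes at designated ones. One quasi-polynomial cache works for every $k$, and a task that changes $k$ states defeats it in at most $k$ times a polylogarithmic number of regions. The same holds for any fixed excluded minor. Nothing is assumed about the size of regions or peripheries, the number of actions, or the transition probabilities. The cache is built by storing the solution of a task whenever the current cache proves inadequate.

Two earlier lines of work show a similar loss of dimension. In deterministic planar and minor-free graphs, balls and distance patterns have bounded VC dimension [5, 11, 9]. For uniformly elliptic equations, solutions far from their sources lie close to a space of polylogarithmic dimension [3]. The first argument relies on shortest paths, and the second on linearity and ellipticity. A controlled stochastic process need have none of these properties. We borrow from the first the idea of turning a shattered set into a minor, and from the second the idea of gaining accuracy in many small stages. To our knowledge, no bound of the present kind was known even for stochastic grid worlds.

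Section 2 gives the model and the main theorem. Section 3 proves it by showing that most regions are *tame*, and that tame regions have few distinguishable value functions. Section 4 draws the consequences for hybrid MDPs and for unknown task distributions, and gives three lower bounds.

## 2 A Model of Macro Reuse

### 2.1 Markov Decision Processes

An MDP $M=\langle S,A,T,R\rangle$ has $n$ states, finitely many actions at each state, and a discount factor $0<\beta<1$. A row $T(s,a,\cdot)$ may sum to less than one, in which case the missing probability ends the process. All MDPs are *normalized*:

$$R(s,a)\ge 0,\qquad R(s,a)+\beta\sum_t T(s,a,t)\le 1 .$$

Any ordinary MDP takes this form once its rewards are rescaled to $[0,1-\beta]$. The Bellman operator

$$(Bf)(s)=\max_a\Big\{R(s,a)+\beta\sum_tT(s,a,t)f(t)\Big\}$$

then maps $[0,1]^S$ into itself.

The *transition graph* $G$ is the undirected graph that joins distinct states $s,t$ whenever $T(s,a,t)>0$ for some $a$. Except in Section 4.2, we assume that $G$ has no $K_g$ minor, for a fixed $g\ge2$. Planar graphs satisfy this with $g=5$. They include the mazes of [7], with any costs and any probabilities of slipping to a neighboring cell.

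### 2.2 Revisions

**Definition 1** *An* extension of size $k$ *of $M$ is a normalized MDP $\overline M$ on $S$, with the same discount factor, obtained by raising rewards or adding actions at $k$ states. Added actions may have arbitrary transitions.*

Placing $k$ goals anywhere, each with its own terminal payoff, is an extension. To allow arbitrary changes at a designated state, we make it *open* in $M$: its only action ends the process with reward zero. Every other action is at least as good as this one, so any revision of open states is equivalent to an extension.

**Definition 2** *A function $f:S\to[0,1]$ is* excessive *if $f\ge Bf$. Its* sources *are $Z(f)=\{s:f(s)>(Bf)(s)\}$. We write $\pi_f$ for a fixed policy of $M$ that attains the maximum in $Bf$ at every state.*

The optimal value function of an extension of size $k$ is excessive and has at most $k$ sources. This is all that the main theorem uses about a task.

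### 2.3 Macro-actions and Caches

Let $\Pi=\{S_1,\dots,S_N\}$ be any partition of $S$ into *regions*. An *entrance state* of $S_i$ is a state of $S_i$ that can be reached in one step from outside it. A policy $\pi$ defines a macro for $S_i$, which follows $\pi$ until the region is left. Let $Q_i(x,\pi,f)$ be the expected discounted reward of this macro from $x\in S_i$, including a discounted payment $f(t)$ on arrival at an exit state $t$. In terms of the macro models of [7],

$$Q_i(x,\pi,f)=R_i(x,\pi)+\beta\sum_tT_i(x,\pi,t)f(t).$$

Fix an accuracy $\delta\in(0,1)$ and an integer

$$L\ge\max\{L_0(g),\ \ln(6n/\delta)\},$$

where $L_0(g)$ is a sufficiently large constant depending only on $g$.

**Definition 3** *A* cache *is a set of policies. It* serves *$f$ in $S_i$ if, for every $x\in S_i$, it contains a policy $\pi$ with $Q_i(x,\pi,f)\ge f(x)-\delta$. It is* adequate *for $f$ if it serves $f$ in all but at most $L^6|Z(f)|$ regions.*

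As in [12], we grow a cache by adding a policy when it fails. Our main result bounds the number of additions over any sequence of tasks.

**Theorem 1** *Let $M$ be normalized, let $G$ have no $K_g$ minor, and let $\Pi$ be any decomposition. Suppose that $f_1,\dots,f_t$ are excessive and that, for each $j$, the cache $\{\pi_{f_1},\dots,\pi_{f_{j-1}}\}$ is not adequate for $f_j$. Then $t\le\exp(L^{11})$. In particular, some cache of at most $\exp(L^{11})$ policies is adequate for every excessive function.*

The last assertion follows by taking a longest such sequence.

## 3 Construction and Size of a Macro Set

Throughout this section,

$$m=L^7,\qquad r=\lceil L^{1/10}\rceil,\qquad \eta=\frac1{10r^2}.$$

### 3.1 Drawing a Dense Graph in the State Space

The excluded minor enters through one lemma, which we use twice. It says that a dense graph drawn in $G$ has a part in which edges often meet. The proof combines expander extraction in the style of Komlós and Szemerédi [4] with the sampling of twice-subdivided cliques used by Korhonen and Lokshtanov [8].

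We need the product flow theorem of Leighton and Rao [10]. Let a graph on $X$ have edge capacities $c$ and vertex weights $\nu$, and suppose that each cut $(Y,X\setminus Y)$ has capacity at least $\phi\,\nu(Y)\nu(X\setminus Y)$. Then demands $\nu(u)\nu(v)$ between all pairs can be routed simultaneously with load $O(\log|X|/\phi)\,c(e)$ on each edge $e$.

Let $J$ be a nonempty loopless graph with positive edge weights. A *drawing* of $J$ assigns a state $s_v$ to each vertex $v$. To each edge $uv$ it assigns a distribution over connected vertex sets of $G$ that contain $s_u$ and $s_v$. A *random drawn edge* is obtained by picking an edge in proportion to its weight and sampling its set.

**Lemma 1** *Give the vertices of $J$ masses $\mu(v)\ge1$, whose total $\mu(J)$ is at most the total edge weight. Let $\ell\ge\max\{1,\ln\mu(J)\}$. For any drawing there is a nonempty induced subgraph $J[X]$ such that:*

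1. *each $v\in X$ has weighted degree at least $\mu(v)/2$ in $J[X]$;*
2. *two independent random drawn edges of $J[X]$ intersect with probability at least $c_g\ell^{-4}$, where $c_g>0$ depends only on $g$.*

*Proof.* Put $F(s)=\frac s2(1+\frac{\ln s}{\ell})$. On $[1,\mu(J)]$ we have $F(s)\le s$ and $F'(s)\ge\frac12$. Let $w(X)$ be the edge weight inside $X$. Choose a nonempty $X$ maximizing $\rho=w(X)/F(\mu(X))$, so that $\rho\ge1$. The degree of $v$ in $J[X]$ is

$$w(X)-w(X-v)\ge\rho\,[F(\mu(X))-F(\mu(X)-\mu(v))]\ge\mu(v)/2 .$$

Split $X$ into nonempty parts $Y,Y'$ with $\mu(Y)\le\mu(Y')$. The weight of the cut is at least

$$\rho\,[F(\mu(X))-F(\mu(Y))-F(\mu(Y'))]\ge\rho\,\mu(Y)\frac{\ln2}{2\ell}.$$

Since $w(Y)\le\rho\mu(Y)$, the degrees in $Y$ sum to at most $7\ell$ times the weight of the cut.

Let $\nu$ be the distribution on $X$ proportional to degree, and let $c(e)=w(e)/w(X)$. The flow theorem applies with $\phi=2/(7\ell)$. Thus independent vertices $u,v\sim\nu$ can be joined by a random path that uses each edge $e$ with probability $O(\ell^2)c(e)$. If $u=v$, use one edge at $u$, chosen by weight; this adds at most $c(e)$. Sampling the set of each edge on the path gives a connected subset of $G$ containing $s_u$ and $s_v$, which we call a *route*. If $p$ is the probability in item 2, two independent routes intersect with probability $O(\ell^4p)$.

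Subdivide each edge of $K_g$ twice. Map the vertices of the resulting graph independently to $X$ according to $\nu$, and sample a route for each edge. Edges without a common endpoint have independent routes. If $p<c_g\ell^{-4}$ for small enough $c_g$, then with positive probability all such pairs of routes are disjoint.

In that event, let $A_a$ be the union of the routes of edges incident to the original vertex $a$. These $g$ sets are connected and pairwise disjoint. The middle route between $a$ and $b$ meets $A_a$ and $A_b$, and avoids every other $A_c$ and every other middle route. A shortest $A_a$–$A_b$ path inside each middle route completes a $K_g$ minor, a contradiction. ∎

### 3.2 Tame States

Fix an excessive $f$. The *walk of $f$* moves from a nonsource $y$ to $t$ with probability $\beta T(y,\pi_f(y),t)$ and is otherwise killed. From a source it moves to an extra terminal state $\omega$.

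A *tube* is a pair $(y,U)$ with $y\in U\subseteq S$. Its *run* is the walk from $y$ until it leaves $U$, where being killed or reaching $\omega$ counts as leaving. Runs are finite almost surely. We write $\xi$ for the end of the run, and all functions of $\xi$ are zero if the run is killed. Tubes are *disjoint* if their sets $U$ are.

The *trace* of a run is the set of states visited before its end. It is a connected subset of $U$. If $\xi\in S$, then $\xi$ is adjacent to the trace. If $\xi=\omega$, then the last state of the trace is a source.

**Definition 4** *A* weight *is a function $h:S\to[1,e^L]$, extended by $h(\omega)=e^L$. The* gain *of a tube $(y,U)$ is $\mathbb E\,h(\xi)/h(y)$. The weight is* thin *for $f$ if there are no $m$ disjoint tubes that all have gain greater than $e^\eta$.*

*The* range *of $x\in S_i$ consists of $x$ and the states of $S$ at which the run of $(x,S_i)$ ends with probability at least $e^{-L}$. The state $x$ is* tame *for $f$ if some thin weight equals $1$ on its range.*

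Intuitively, $h$ measures how much error in $f$ can be tolerated at each state. It must grow from $1$ on the range to $e^L$ beyond the sources. Thinness says that this growth passes through few separate channels.

### 3.3 Most Regions are Tame

We first show that two families of disjoint runs rarely meet. A *tilted run* of a tube is a random trajectory whose law $\tilde P$ may differ from the law $P$ of the run. Its *cost* is the relative entropy $\mathrm{KL}(\tilde P\|P)$.

**Lemma 2** *Take two families of tubes, with sets $U_i$ and $U'_j$, each family pairwise disjoint. Give them tilted runs of costs $\kappa_i$ and $\kappa'_j$. The expected number of pairs $(i,j)$ whose traces intersect is at most $4\sum_i(1+\kappa_i)+4\sum_j(1+\kappa'_j)$.*

*Proof.* From $z\in U_i\cap U'_j$, run the walk until it first leaves this intersection. Color $z$ red if that step leaves $U_i$ with probability at least $\frac12$. Otherwise color it blue; the step then leaves $U'_j$ with probability at least $\frac12$.

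Let $C_i$ count the indices $j$ for which the trace in $U_i$ contains a red state of $U'_j$. Under $P$, each time this count increases, the run has probability at least $\frac12$ of ending before it increases again. Hence $P(C_i>s)\le2^{-s}$ and $\mathbb E_P(4/3)^{C_i}\le2$. The entropy inequality $\mathbb E_{\tilde P}\psi\le \mathrm{KL}(\tilde P\|P)+\ln\mathbb E_Pe^\psi$ gives

$$\mathbb E_{\tilde P}C_i\le\frac{\kappa_i+\ln2}{\ln(4/3)}\le4(1+\kappa_i).$$

The same bound holds for blue states and the second family. Every intersecting pair is counted in one of these two ways. ∎

Next, a state that is not tame can be connected to the sources by a short chain of runs, each of which belongs to a large disjoint family. A *random piece* is generated by sampling a family of $m$ disjoint tubes with tilted runs from some distribution, choosing one tube uniformly, and sampling its run. The cost of the piece is the expected cost of the chosen tilted run.

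**Lemma 3** *If $x$ is not tame, there are a random piece, of some finite cost $\kappa$, and a random finite sequence of traces, called the* chain*, with the following properties.*

1. *The union of the chain is connected. It starts at a state in the range of $x$ and finishes at a source.*
2. *For every nonnegative function $\psi$ of a trace,*

$$\mathbb E\sum_{\tau\in\text{chain}}\psi(\tau)\le\frac{L}{\eta+\kappa}\,\mathbb E\,\psi(\text{trace of the piece}).$$

*Proof.* Let $\Phi$ be the set of functions $\varphi:S\to[0,L]$ that vanish on the range, extended by $\varphi(\omega)=L$. Ignore tubes whose runs are killed with probability one. Let $\mathcal E(\varphi)$ be the maximum, over families of $m$ disjoint tubes, of the average logarithm of the gain for the weight $e^\varphi$. Since $x$ is not tame, $\mathcal E>\eta$ on $\Phi$.

The function $\mathcal E$ is a maximum of finitely many smooth convex functions. Let $\varphi^*$ minimize it on $\Phi$. By the optimality condition, there is a distribution on maximizing families whose mean gradient has nonnegative inner product with $\varphi-\varphi^*$ for every $\varphi\in\Phi$.

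Use this distribution to generate the piece. Tilt each run in proportion to $e^{\varphi^*(\xi)}$, giving killed runs probability zero. For a single tube starting at $y$, the logarithm of the gain is

$$\mathbb E_{\tilde P}[\varphi^*(\xi)-\varphi^*(y)]-\mathrm{KL}(\tilde P\|P).$$

Its derivative in a direction $\theta$ with $\theta(\omega)=0$ is $\mathbb E_{\tilde P}[\theta(\xi)-\theta(y)]$. Thus, if $Y$ and $\xi$ are the start and end of the piece,

$$\mathbb E[\varphi(\xi)-\varphi(Y)]\ge\mathcal E(\varphi^*)+\kappa\ge\eta+\kappa\qquad(\varphi\in\Phi).$$

Give each arc $(y,t)$ capacity $\Pr(Y=y,\xi=t)$. Taking $\varphi$ with values in $\{0,L\}$ shows that every cut from the range to $\omega$ has capacity at least $(\eta+\kappa)/L$. By the max-flow min-cut theorem, there is a random simple path from the range to $\omega$ that uses each arc with probability at most $L/(\eta+\kappa)$ times its capacity. Replace each arc $(y,t)$ by the trace of a piece conditioned on $Y=y$ and $\xi=t$. Both properties follow. ∎

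**Lemma 4** *If $f$ has $k$ sources, at most $L^6k/2$ regions contain a state that is not tame.*

*Proof.* Put $K=L^6/2$ and suppose that there are $N'>Kk$ such regions. In each, choose a state $x_i$ that is not tame and sample its chain. Let $\kappa_i$ be the cost of its piece.

If the chain starts at $y\ne x_i$, add a *link*, which is the trace of the run of $(x_i,S_i)$ conditioned to end at $y$. This tilted run has cost at most $L$. If the chain starts at $x_i$, the link is empty. The union $C_i$ of link and chain is connected, and contains $x_i$ and the final source $z_i$.

Form a bipartite graph on these regions and the sources. Give the edge $iz$ weight $2\Pr(z_i=z)$, and draw it as $C_i$ conditioned on $z_i=z$. Give regions mass $1$ and sources mass $K$. The total mass is at most $2N'$, which is the total edge weight and is at most $e^L$. Apply Lemma 1 with $\ell=L$, and let $I$ be the set of regions in $X$.

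Some source has degree at least $K/2$ in $J[X]$, so $|I|\ge K/4$. Each region has degree at least $\frac12$, so $w(X)\ge|I|/2$. The law of a random drawn edge is therefore at most four times the law of $C_i$ for uniform $i\in I$. It follows that independent copies $C_i,C_j$, with independent uniform $i,j\in I$, intersect with probability at least $c_gL^{-4}/16$.

We now bound this probability from above.

*Two chains.* For fixed $i,j$, Lemma 2 shows that independent pieces meet with probability at most $4(2+\kappa_i+\kappa_j)/m$. Apply Lemma 3 to each chain, and use $(1+\kappa)/(\eta+\kappa)\le1/\eta$. The chains meet with probability at most $8L^2/(\eta^2m)$.

*A chain and a link.* The tubes $(x_j,S_j)$, $j\in I$, are disjoint. Condition on the ends of their links and apply Lemma 2. A piece for $i$ meets the link of a uniform $j$ with probability at most $4(1+\kappa_i)/|I|+4(1+L)/m$. For the whole chain the probability is at most

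$$\frac{4L}{\eta}\Big(\frac1{|I|}+\frac{1+L}{m}\Big).$$

*Two links.* These can meet only if $i=j$, which has probability $1/|I|$.

The total is $O(L^2/(\eta^2m)+L/(\eta K))=O(L^{-4.6})$. This contradicts the lower bound when $L\ge L_0(g)$. ∎

### 3.4 Tame States Need Few Macros

We now compare different tasks. The first step shows that a thin weight limits the number of separate places where a difference of value functions can be nearly as large as the weight permits.

**Lemma 5** *Let $h$ be thin for $f$, and let $\gamma e^L\ge2$. Let $f_1,\dots,f_t$ be excessive, where $1\le t\le r^2$, and suppose that $f-f_j\le\gamma h$ on $S$ for every $j$. Put $H=\{y:f(y)>f_j(y)\text{ for all }j\}$. Then the states satisfying*

$$f(y)-f_j(y)\ge(1-3\eta)\gamma h(y)\quad\text{for all }j\tag{1}$$

*lie in fewer than $m$ components of $G[H]$.*

*Proof.* Put $D_j=f-f_j$ and $D_j(\omega)=1$. At a nonsource of $f$, the action of $\pi_f$ satisfies the Bellman equality for $f$ and the Bellman inequality for $f_j$. At a source, $D_j\le1=D_j(\omega)$. Each $D_j$ is therefore a bounded submartingale along the walk of $f$.

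Let $y$ satisfy (1), let $U$ be its component, and let $\xi$ be the end of the run of $(y,U)$. We claim that

$$D_1(\xi)\le\sum_{j=1}^t\big(\gamma h(\xi)-D_j(\xi)\big).$$

All terms on the right are nonnegative. If $\xi\in S$, then $\xi\notin H$, so some term is at least $\gamma h(\xi)\ge D_1(\xi)$. If $\xi=\omega$, each term is $\gamma e^L-1\ge1$. If the run is killed, both sides vanish.

Suppose that the tube has gain at most $e^\eta$. Taking expectations and using optional stopping gives

$$1-3\eta\le t(e^\eta-1+3\eta)\le5\eta r^2=\tfrac12,$$

which is false. Each such component thus yields a tube of gain greater than $e^\eta$. These tubes are disjoint, so there are fewer than $m$. ∎

We also need a result of Alon, Hanneke, Holzman and Moran [2], and include their short argument. A *partial labeling* gives each item the label $0$, the label $1$, or no label. A family of partial labelings *shatters* a set of items if it realizes every $0/1$ pattern on that set.

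**Lemma 6 ([2])** *A family of partial labelings of $D$ items that shatters no $d$ items can be split into at most $(D+1)^{d\log_2(D+1)}$ parts, so that no two members of a part give any item opposite labels.*

*Proof.* Let $s(\mathcal F)\le(D+1)^d$ count the sets shattered by $\mathcal F$. For any item, the subfamilies labeling it $0$ and $1$ satisfy $s(\mathcal F_0)+s(\mathcal F_1)\le s(\mathcal F)$. Indeed, a set shattered by both remains shattered when the item is added.

Given a member, scan the items in a fixed order. At each, predict the label whose subfamily has larger $s$, with ties going to $0$. If the member has the opposite label, record the item and pass to the subfamily with that label. This at least halves $s$, so at most $d\log_2(D+1)$ items are recorded. The record determines a total labeling that extends the member. Group members by their records. ∎

Let $\mathcal P$ be the set of all pairs $(f,h)$ with $f$ excessive and $h$ thin for $f$. Call $\mathcal C\subseteq\mathcal P$ *$\gamma$-tight* if $f-f'\le\gamma h$ on $S$ for all $(f,h),(f',h')\in\mathcal C$.

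**Lemma 7** *If $\gamma e^L\ge2$, every $\gamma$-tight set can be split into $\exp(O(mrL^2))$ sets that are $(1-\eta)\gamma$-tight.*

*Proof.* Let $W$ be the pointwise infimum of the functions $f$ in the set, so that $0\le f-W\le\gamma h$ for each member. Take as items the pairs $(y,j)$ with $y\in S$ and $j\in\{0,\dots,L/\eta\}$. There are $e^{O(L)}$ items. The member $(f,h)$ gives $(y,j)$

- label $1$ if $e^{\eta j}\le h(y)<e^{\eta(j+1)}$ and $f(y)-W(y)>(1-\eta)\gamma h(y)$;
- label $0$ if $f(y)-W(y)\le\eta\gamma e^{\eta(j+1)}$.

These cases are exclusive. If $f(y)-f'(y)>(1-\eta)\gamma h(y)$, then some item $(y,j)$ is labeled $1$ by $(f,h)$ and $0$ by $(f',h')$. Conversely, such a pair of labels implies

$$f(y)-f'(y)\ge(1-\eta-\eta e^\eta)\gamma h(y)\ge(1-3\eta)\gamma h(y).\tag{2}$$

By Lemma 6, it suffices to show that no $d=mr$ items are shattered.

Suppose that $d$ items are shattered. Their states are distinct, because one member labels them all $1$. Call these states *points*, and fix a member realizing each pattern. Color the points independently and uniformly with $r$ colors.

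For each pair $e=\{a,b\}$ of colors, let $(f_e,h_e)$ be the fixed member that labels the points of these two colors $1$ and all other points $0$. Define

$$H_e=\{y\in S:\ f_e(y)>f_{e'}(y)\text{ for every color pair }e'\text{ disjoint from }e\}.$$

Disjoint color pairs have disjoint sets $H_e$. By (2) and Lemma 5, the points colored $a$ or $b$ lie in fewer than $m$ components of $G[H_e]$.

Within each component, match these points by a fixed rule that ignores their colors, leaving at most one unmatched. Both $H_e$ and this matching depend only on the coloring with $a$ and $b$ identified. Given that information, each matched pair has two different colors with probability $\frac12$. Make each such pair an edge of a graph $J$ on the points, with weight one, and draw it as its component.

The expected number of points colored $a$ or $b$ is $2m$. Hence the expected number of edges of $J$ is at least

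$$\binom r2\frac{2m-m}{4}=\frac{d(r-1)}8 .$$

Fix a coloring that attains this number, and apply Lemma 1 with masses $(r-1)/8$ and $\ell=\ln(dr)$. The subgraph $J[X]$ has at least $|X|(r-1)/32$ edges. Each point has at most one neighbor of any given color, so at most $|X|$ of these edges involve that color. Two independent edges therefore share a color with probability at most $64/(r-1)$.

Edges that share no color have disjoint drawings. Thus $64/(r-1)\ge c_g(\ln dr)^{-4}$. This fails for $L\ge L_0(g)$, since $r\ge L^{1/10}$ and $\ln(dr)=O(\ln L)$. ∎

### 3.5 Proof of Theorem 1

The set $\mathcal P$ is $1$-tight. Apply Lemma 7 repeatedly for as long as $\gamma>\delta/3$; its hypothesis holds because $e^L\ge6/\delta$. After at most $L/\eta$ rounds, $\mathcal P$ has been divided into

$$\exp\big(O(mrL^3/\eta)\big)=\exp\big(O(L^{10.3})\big)$$

classes, each of which is $(\delta/3)$-tight.

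Consider $f_j$ in the given sequence. By Lemma 4, at most $(L^6/2+1)|Z(f_j)|\le L^6|Z(f_j)|$ regions contain a source or a state that is not tame. The earlier policies therefore fail at some tame state $x_j$ in a region without sources. Choose a thin weight $h_j$ equal to $1$ on the range of $x_j$. Assign to $j$ the state $x_j$ and the class of $(f_j,h_j)$.

Suppose that $j'<j$ receive the same state $x\in S_i$ and the same class. Write $f=f_j$ and $f'=f_{j'}$, and let $p'(t)$ be the probability that the run of $(x,S_i)$ for $f'$ ends at $t$. Since $S_i$ has no source of $f'$, we have $Q_i(x,\pi_{f'},f')=f'(x)$.

Tightness gives $f(x)-f'(x)\le\delta/3$. It also gives $f'-f\le\delta/3$ on the range of $x$ for $f'$. The states outside that range have total $p'$-mass at most $ne^{-L}\le\delta/6$. Hence

$$Q_i(x,\pi_{f'},f)=f'(x)-\sum_tp'(t)\big(f'(t)-f(t)\big)\ge f'(x)-\frac\delta2\ge f(x)-\delta .$$

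This contradicts the failure at $x_j$. The assignments are therefore distinct, and $t\le n\exp(O(L^{10.3}))\le\exp(L^{11})$. ∎

## 4 Multiple MDPs and the Limits of Reuse

### 4.1 Hybrid MDPs

Given a revised MDP $\overline M$, choose a set of *expanded* regions containing all revised states. The hybrid MDP uses the actions of $\overline M$ in these regions and cached macros elsewhere. Its states are those of the expanded regions, their successors, and all entrance states. We call it *$\varepsilon$-optimal* if its optimal value at each of these states is within $\varepsilon$ of the optimal value $\overline V$ of $\overline M$.

**Theorem 2** *Let $M$ be normalized, let $G$ have no $K_g$ minor, let $\Pi$ have $N$ regions, and put $\delta=\varepsilon(1-\beta)$.*

*(a) There is a cache of at most $\exp(L^{11})$ policies such that, for every $k$, every extension of size $k$ has an $\varepsilon$-optimal hybrid MDP with at most $(L^6+1)k$ expanded regions.*

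*(b) For each $q$, there is a cache of at most $N^q\exp(L^{11})$ policies with the following property. Every normalized revision of any $q$ regions, whether or not it is an extension, has an $\varepsilon$-optimal hybrid MDP with at most $q+L^6b$ expanded regions. Here $b$ is the total number of entrance states of the revised regions.*

*(c) Draw $t+1$ extensions independently from any distribution, and cache the policies $\pi_{\overline V}$ of the first $t$. With probability at least $1-\exp(L^{11})/(t+1)$, the conclusion of (a) holds for the last extension.*

*Proof.* (a) Take the cache of Theorem 1. Expand the regions that contain a revised state or in which $\overline V$ is not served. The Bellman operator $B^*$ of the hybrid MDP is a $\beta$-contraction, and $\overline V-\delta\le B^*\overline V\le\overline V$. Its fixed point is thus within $\delta/(1-\beta)=\varepsilon$ of $\overline V$.

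(b) For each set of $q$ regions, make all their states open and apply Theorem 1. Take the union of the caches. Given a revision, let $f$ equal $\overline V$, except that $f=0$ on the non-entrance states of the revised regions. In the corresponding opened MDP, $f$ is excessive and has at most $b$ sources. It agrees with $\overline V$ on every other region and on the exits of that region. The argument of (a) now applies.

(c) Call a sample exceptional if the policies of the other $t$ samples are not adequate for it. The exceptional samples, in any order, form a sequence as in Theorem 1. There are therefore at most $\exp(L^{11})$ of them, and the claim follows by symmetry. ∎

The expanded regions need not be large. Suppose that $S$ is split recursively in two, down to single states, in $D$ levels. Take the union of the caches for all levels. For an extension of size $k$, start from $S$ and split a region only if it is unserved or contains a revised state. At most $(L^6+1)k$ regions are split at each level. The result is an $\varepsilon$-optimal hybrid MDP with at most $1+D(L^6+1)k$ regions *in total*, in which every expanded region is a single state.

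### 4.2 Lower Bounds

Three features of Theorem 1 cannot be removed: a restriction on the graph, a nearly linear number of unserved regions, and a superpolynomial cache. In each example below only open states are revised, each by giving it a terminal payoff.

**Theorem 3**

*(a) For all $k\ge2$ and $N$, there is an MDP on a subgraph of the $(N+1)\times k\times2$ grid, with $k$ open states, such that for $\delta=1/100$ every cache of fewer than $e^{k/8}/2$ policies leaves more than $N/2$ regions unserved for some task.*

*(b) For all $s\ge2$ and $N$, there is a planar MDP with $k=Ns$ open states and $2k$ states in all, such that for $\delta=1/100$ every cache of fewer than $e^{s/8}/2$ policies leaves more than $k/(2s)$ regions unserved for some task.*

*(c) For all large $k$, there are a planar MDP with $k$ open states and an accuracy $\delta$, with $L=\Theta(\ln(n/\delta))=\Theta(k^2)$, such that a cache leaving at most $2^{k-1}$ regions unserved for every task must contain $\exp(\Omega(L^{3/2}))$ policies.*

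*Proof.* (a) Room $i$ is a region with states $a_{i1},\dots,a_{ik}$, for $1\le i\le N$. The lower floor is one further region. There, $b_{ij}$ moves to $b_{i-1,j}$, and $b_{0j}$ is open with payoff $\sigma_j\in\{0,1\}$.

There are two actions at $a_{ij}$. Both move to $a_{i,j+1}$ with probability $1-1/k$, where moving past the last state ends the process. The first also moves to $b_{ij}$ with probability $1/k$. The second instead pays $1/(4k)$. Choose $\beta$ with $\beta^{N+k}\ge\frac12$.

The first action is optimal exactly when $\sigma_j=1$, and the wrong choice loses at least $1/(4k)$. From $a_{i1}$, each $a_{ij}$ is reached with discounted probability at least $1/6$. A policy with loss at most $\delta$ therefore makes at most $0.24k$ wrong choices. For uniform $\sigma$, Hoeffding's inequality bounds the probability of this by $e^{-k/8}$. The expected number of served rooms is less than $N/2$.

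(b) Use the same rooms with length $s$, make each $b_{ij}$ with $i\ge1$ open with its own payoff, and omit the states $b_{0j}$. The graph is a forest, and the same calculation applies.

(c) Put $N=2^k$, $H=2^{k^2}$, $p=1-\beta=1/(10N)$ and $\delta=(\beta p/2)^k/(4H^2)$. The states $a_{0j}$, $1\le j\le k$, are open with payoffs $\sigma_j\in[0,1]$ and form one region. Room $i$, for $1\le i\le N$, consists of the states $a_{ij}$ and $c_{ij}$.

From $a_{ij}$ the process moves to $a_{i-1,j}$ with probability $1-p$, to $c_{ij}$ with probability $p/2$, and, if $j<k$, to $a_{i,j+1}$ with probability $p/2$. At $c_{ij}$ there is an action for each $u\in\{0,1/H,\dots,1\}$. It pays $(1-u^2)/2$ and moves to $a_{i-1,j}$ with probability $u$. The MDP is normalized, and its graph is a grid with triangles attached to edges.

Let $f_\sigma$ be the optimal value function. Under every policy, the discounted probability of reaching $a_{0j}$ from $a_{ij}$ is at least $(\beta(1-p))^N\ge0.8$. Considering a coordinate in which $\sigma$ and $\sigma'$ differ most, we obtain for every $i$

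$$\max_j|f_\sigma(a_{ij})-f_{\sigma'}(a_{ij})|\ge0.6\,\|\sigma-\sigma'\|_\infty.\tag{3}$$

With $v=f_\sigma(a_{i-1,j})$, action $u$ at $c_{ij}$ loses at least $(u-\beta v)^2/2-1/(8H^2)$. This state is reached from $a_{i1}$ with discounted probability at least $(\beta p/2)^k$. A policy with loss at most $\delta$ at $a_{i1}$ must therefore satisfy $|u-\beta v|\le1/H$ for every $j$.

By (3), the tasks for which a given policy does so have diameter at most $4/H$, and hence volume at most $(4/H)^k$. Averaging over $\sigma$ shows that serving half the rooms for every task requires at least $(H/4)^k/2=\exp(\Omega(k^3))$ policies. ∎

In (c), the allowance of $2^{k-1}$ regions eventually exceeds $k$ times any fixed power of $L$.

## 5 Conclusions

In planar and minor-free MDPs, the exponential cost of covering the exit values of a region is confined to a few regions for each task. For improvements at any states, and arbitrary changes at designated ones, a quasi-polynomial cache serves all but a nearly optimal number of regions. The cache can be collected from solved tasks, whatever their order or distribution.

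Several questions remain. Our exponents are large, and the cache may be much larger than the MDP. The best exponent of $L$ in the logarithm of the cache size lies between $3/2$ and $11$. We identify the regions to expand from the solution of the new task, so a fast on-line method would also need to find these regions and to search the cache efficiently. Finally, harmful changes in $q$ unforeseen regions cost a factor $N^q$ in Theorem 2(b). We do not know whether that factor is necessary.

## References

[1] L. N. Alegre, A. L. C. Bazzan and B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

[2] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021. arXiv:2107.08444.

[3] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik* 95, 2003.

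[4] J. Komlós and E. Szemerédi. Topological cliques in graphs. *Combinatorics, Probability and Computing* 3, 1994.

[5] V. Chepoi, B. Estellon and Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete & Computational Geometry* 37, 2007.

[6] T. Dean and S.-H. Lin. Decomposition techniques for planning in stochastic domains. *IJCAI*, 1995.

[7] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998. arXiv:1301.7381.

[8] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separator theorem, subexponential algorithms, and improved hardness of recognition. *SODA*, 2024. arXiv:2308.04795.

[9] H. Le and C. Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. *SODA*, 2024. arXiv:2304.01790.

[10] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.

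[11] J. Li and M. Parter. Planar diameter via metric compression. *STOC*, 2019. arXiv:1912.11491.

[12] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*, 1998. arXiv:1301.7405.

[13] D. Precup, R. S. Sutton and S. Singh. Theoretical results on reinforcement learning with temporally abstract options. *ECML*, 1998.

[14] Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy and S. Singh. On efficiency in hierarchical reinforcement learning. *NeurIPS*, 2020.
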